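\documentclass[11pt]{amsart}
\usepackage{amsfonts,amssymb,amsthm}
\usepackage[leqno]{amsmath}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{example}{Example}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]

\newcommand{\R}{{\mathbb R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\eps}{\varepsilon}
\newcommand{\sos}{\succeq_{\Sigma}}

\title[Limits of exact SDP formulations for fractional programs]{Pointwise SOS-convexity and the limits of exact SDP formulations for semi-algebraic fractional programs}
\author{Claude}
\date{Autonomous unpublished manuscript}


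\begin{document}

\begin{abstract}
Fractional programs with SOS-convex semi-algebraic data can be solved by a single semidefinite program (SDP). We determine how far SOS-convexity can be relaxed. Call a polynomial \emph{pointwise SOS-convex} if subtracting any one of its tangent planes leaves a sum of squares. We prove a dichotomy for every class of convex polynomials that is closed under affine substitutions, positive multiples, limits and addition of SOS-convex polynomials. Either all its members are pointwise SOS-convex, and the known parameter-free SDP is exact; or some strictly feasible program with data from the class has a compact feasible set with no lifted description, of any size, by semidefinite, exponential and power cones. The first case covers polynomials that are not SOS-convex. The second occurs already for a convex quartic constraint under ellipsoidal uncertainty. We also show that every affinely invariant, SDP representable set of convex polynomials of bounded degree consists of SOS-convex polynomials.
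\end{abstract}
\maketitle

\section{Introduction}\label{sect:1}
Let $f\geq0$ and $g>0$ be functions on a nonempty set $K\subset\R^n.$ The fractional program
\begin{equation}\label{FPP}
\min_{x\in K}\ \frac{f(x)}{g(x)}
\end{equation}
is classically treated through the parametric problems $\min_K(f-\gamma g)$ of Dinkelbach \cite{Dinkelbach}. Yang, Jiao and Lee \cite{YJL} (see also \cite{YJL2}) showed that the parameter can be avoided when $f,$ $-g$ and the constraint functions are \emph{SOS-convex semi-algebraic} in the sense of Chieu et al.\ \cite{Chieu}. These are the functions
\begin{equation}\label{supfun}
x\mapsto\max_{y\in\Omega}h_y(x),\qquad h_y:=h_0+\sum_{j=1}^s y_jh_j,
\end{equation}
where $\Omega$ is a compact SDP representable set and every $h_y,$ $y\in\Omega,$ is an SOS-convex polynomial. Under mild assumptions, one SDP then delivers the optimal value and an optimal solution of \eqref{FPP}.

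A function \eqref{supfun} is the worst case of an uncertain polynomial. It is convex as soon as every $h_y$ is convex, and evaluating it is an SDP in any case. So one would like to know whether SOS-convexity is really needed, or whether a larger or differently designed SDP would cover all convex data.

The known positive results all assume more than convexity. Exact SDP formulations exist for SOS-convex polynomials \cite{HeltonNie,Lasserre} and for their robust counterparts \cite{JLV,Chieu}. Nie \cite{Nie} obtained them for polynomial matrix inequalities that are matrix SOS-concave, or strictly matrix concave on a compact convex domain. On the other hand, convexity alone suffices to minimize a polynomial approximately over a polyhedron in polynomial time \cite{SSW}.

The known negative results do not settle the question either. Convex forms need not be sums of squares \cite{Blekherman,Saunderson}, and Lasserre's hierarchy has no uniform order of exactness for convex problems \cite{deKlerkLaurent}, but these facts concern particular relaxations. Scheiderer \cite{Scheiderer} found the first convex semi-algebraic sets that have no SDP representation at all. Examples now include cones of non-negative polynomials \cite{Scheiderer}, separable states \cite{Fawzi}, copositive cones \cite{BKT} and, according to a recent preprint \cite{OpenAI}, some hyperbolicity cones. To our knowledge, no example defined by functions \eqref{supfun} with convex $h_y$ has been given.

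We say that a closed convex set has a \emph{conic formulation} if it is the closure of a projection of a set described by finitely many linear equations and semidefinite, exponential and power cone constraints. The description may have any size and may depend on the set in any way. We call a polynomial $p$ \emph{pointwise SOS-convex} if $p(x)-p(a)-\nabla p(a)^T(x-a)$ is a sum of squares in $x$ for each fixed $a.$ Our contributions are the following.
\begin{itemize}
\item[(i)] Let the polynomials $h_y$ be taken from a class of convex polynomials that is closed under affine substitutions, positive multiples, limits and addition of SOS-convex polynomials. Then three properties are equivalent (Theorem~\ref{thm2}): the class consists of pointwise SOS-convex polynomials; the SDP of \cite{YJL} is always exact; every compact feasible set with a Slater point has some conic formulation. Thus no conic formulation covers a class that the parameter-free SDP does not already cover.
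\item[(ii)] Convexity alone is not enough. There is a convex quartic constraint with ellipsoidal uncertainty whose robust counterpart has no conic formulation. For strongly convex quartics in a fixed, sufficiently large number of variables, the size of an exact SDP representation cannot be bounded (Corollary~\ref{cor1}). We also give an explicit matrix-convex quartic inequality with no conic formulation (Example~\ref{ex1}).
\item[(iii)] Pointwise SOS-convexity is strictly weaker than SOS-convexity (Example~\ref{ex2}). However, an affinely invariant set of convex polynomials of bounded degree that is itself SDP representable contains only SOS-convex polynomials (Theorem~\ref{thm3}).
\end{itemize}

Sufficiency in (i) is an adaptation of the arguments in \cite{Lasserre,Chieu,YJL}. Necessity rests on Scheiderer's method, which requires all small translated copies of a non-negative polynomial that is not a sum of squares. The new step is to place these copies in a family \eqref{supfun} whose index set $\Omega$ \emph{is} SDP representable and all of whose members remain in the given class.

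Section~\ref{sect:2} collects notation and tools. Section~\ref{sect:3} contains the results and two examples, and Section~\ref{sect:4} concludes.

\section{Notation and preliminaries}\label{sect:2}
We write $\|\cdot\|$ for the Euclidean norm of vectors and the Frobenius norm of matrices. The cone of positive semidefinite matrices of order $r$ is $S^r_+,$ and the dual of a cone $\cK$ is $\cK^*.$

\subsection{Convex analysis}
The \emph{exponential cone} is the convex cone in $\R^3$ generated by
\begin{equation}\label{expgen}
(-1,0,0),\qquad(0,0,1),\qquad(\sigma,1,e^\sigma),\quad\sigma\in\R.
\end{equation}
For $0<\alpha<1,$ the \emph{power cone} $\{(a,b,c): a,b\geq0,\ a^\alpha b^{1-\alpha}\geq|c|\}$ is generated by
\begin{equation}\label{powgen}
(1,0,0),\qquad(0,1,0),\qquad(e^{(1-\alpha)\sigma},e^{-\alpha\sigma},\pm1),\quad\sigma\in\R.
\end{equation}
A \emph{standard cone} is, up to a linear isomorphism, a finite product of semidefinite, exponential and power cones. Each such factor is linearly isomorphic to its dual. Faces of semidefinite cones are semidefinite cones, and proper faces of the other factors are isomorphic to $\R_+^k$ with $k\leq2.$ Hence duals and faces of standard cones are standard.

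\begin{definition}\label{defrep}
A set is \emph{representable} if it equals $\pi(\cH\cap\cK)$ for a standard cone $\cK,$ an affine subspace $\cH$ and an affine map $\pi.$ It is \emph{SDP representable of order $r$} if one can take $\cK=S^r_+.$ A closed convex set has a \emph{conic formulation} if it is the closure of a representable set.
\end{definition}

Both kinds of representability are preserved by intersections, affine images and affine preimages. By separation, a closed convex set $K$ has a conic formulation if and only if there are $\cK,\cH,\pi$ with
$$\inf_{x\in K}\ell(x)=\inf_{X\in\cH\cap\cK}\ell(\pi(X))\quad\text{for all affine functions }\ell.$$
We denote by $\cA(S)$ the cone of affine functions that are non-negative on a set $S.$

\begin{lemma}\label{duality}
Let $S=\pi(\cH\cap\cK)$ be nonempty and representable. After $\cK$ is replaced by a face, and the ambient space by the span of that face, an affine function $A$ lies in $\cA(S)$ if and only if there are $Y\in\cK^*$ and $y_0\geq0$ with
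$$A(\pi(X))=\langle Y,X\rangle+y_0\quad\text{for all }X\in\cH.$$
In particular, $\cA(S)=\cA({\rm cl}\,S)$ is representable, and it is SDP representable if $S$ is.
\end{lemma}
\begin{proof}
Take the smallest face that contains $\cH\cap\cK.$ Then $\cH$ meets its relative interior, and the claim is conic duality under the Slater condition.
\end{proof}

Below, \emph{definable} means first-order definable, with real parameters, in the real field with exponentiation and restricted analytic functions. This structure is o-minimal and has analytic cell decomposition \cite{DriesMiller}. Together with definable choice \cite[Chapter 6]{Dries}, this gives the next lemma.

\begin{lemma}\label{choice}
Let $O\subset\R^N$ be nonempty and open, and let $Z\subset O\times\R^k$ be a definable set that projects onto $O.$ Then $Z$ contains the graph of an analytic map defined on a nonempty open subset of $O.$
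\end{lemma}

\begin{lemma}[\cite{BDP}]\label{rescale}
Suppose that a finite matrix with entries in $[0,1]$ has the form $(\langle Y_i,X_j\rangle)_{i,j}$ with $Y_i,X_j\in S^r_+.$ Then the factors can be chosen with all eigenvalues at most $\sqrt r.$
\end{lemma}

\subsection{Real polynomials}
Let $\R[x]_{2d}$ be the space of polynomials of degree at most $2d$ in $x=(x_1,\ldots,x_n).$ We write $p\sos q$ if $p-q$ is a sum of squares of polynomials. The sums of squares form a closed convex cone in $\R[x]_{2d}.$ For a linear functional $L$ on $\R[x]_{2d},$ we put $L(x):=(L(x_1),\ldots,L(x_n))$ and
$${\rm M}_d(L):=\big(L(x^{\alpha+\beta})\big)_{|\alpha|,|\beta|\leq d}.$$
Thus ${\rm M}_d(L)\succeq0$ if and only if $L$ is non-negative on squares. For a polynomial $p$ and $a\in\R^n,$ let
$$D_ap(x):=p(x)-p(a)-\nabla p(a)^T(x-a),\qquad H_p(x,w):=w^T\nabla^2p(x)w.$$

\begin{definition}
A polynomial $p$ is \emph{SOS-convex} \cite{HeltonNie} if $H_p$ is a sum of squares in $(x,w).$ It is \emph{pointwise SOS-convex} if $D_ap\sos0$ for every $a\in\R^n.$
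\end{definition}

A polynomial $p$ is SOS-convex if and only if $D_ap(x)$ is a sum of squares jointly in $(x,a)$ \cite{AhmadiParrilo}. So SOS-convexity implies pointwise SOS-convexity. For SOS-convex polynomials, property (b) below is Lasserre's Jensen inequality \cite{Lasserre}.

\begin{proposition}\label{jensen}
For $p\in\R[x]_{2d}$ the following statements are equivalent$:$
\begin{itemize}
\item[{\rm(a)}] $p$ is pointwise SOS-convex$;$
\item[{\rm(b)}] $L(p)\geq p(L(x))$ whenever $L(1)=1$ and ${\rm M}_d(L)\succeq0;$
\item[{\rm(c)}] $p$ is convex, and $p\sos\ell$ for every affine function $\ell\leq p.$
\end{itemize}
\end{proposition}
\begin{proof}
For (a)$\Rightarrow$(b), apply $L$ to $D_ap$ with $a=L(x).$ Assume (b). Taking for $L$ a convex combination of two point evaluations shows that $p$ is convex. Let $\ell\leq p$ and ${\rm M}_d(L)\succeq0.$ If $L(1)>0,$ then (b) gives $L(p-\ell)\geq0.$ If $L(1)=0,$ the same follows by adding to $L$ a small multiple of a point evaluation and passing to the limit. Hence $p\sos\ell$ by separation. Finally, (c)$\Rightarrow$(a) is clear.
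\end{proof}

\begin{lemma}[\cite{Blekherman,Saunderson}]\label{nonsos}
There is a convex quartic form that is not a sum of squares. An explicit one in $272$ variables is given in \cite{Saunderson}.
\end{lemma}

Such a form $F$ is non-negative, and it is not pointwise SOS-convex because $D_0F=F.$

\begin{definition}\label{admissible}
A nonempty class $\cC$ of convex polynomials, in any numbers of variables, is \emph{admissible} if
\begin{itemize}
\item[(a)] $\lambda p+q\in\cC$ whenever $p\in\cC,$ $\lambda>0$ and $q$ is SOS-convex;
\item[(b)] $p\circ A\in\cC$ whenever $p\in\cC$ and $A$ is an affine map;
\item[(c)] $\cC\cap\R[x_1,\ldots,x_n]_{2d}$ is closed for all $n$ and $d.$
\end{itemize}
A function is \emph{$\cC$-semi-algebraic} if it has the form \eqref{supfun}, where $\Omega$ is nonempty, compact and SDP representable, and $h_y\in\cC$ for all $y\in\Omega.$
\end{definition}

The SOS-convex polynomials form the smallest admissible class, and it gives the functions of \cite{Chieu,YJL}. The convex polynomials form the largest one. The pointwise SOS-convex polynomials are admissible as well, because $D_ap$ is linear in $p$ and $D_a(p\circ A)=(D_{A(a)}p)\circ A.$

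\section{Main Results}\label{sect:3}
Let $\cC$ be an admissible class. We study the problem
\begin{equation}\label{FP}
\min_{x\in\R^n}\left\{\frac{f_{m+1}(x)}{-f_{m+2}(x)}\colon f_i(x)\leq0,\ i=1,\ldots,m\right\},\tag{${\rm FP}$}
\end{equation}
where $f_i=\max_{y\in\Omega_i}h^i_y,$ $i=1,\ldots,m+2,$ are $\cC$-semi-algebraic and all the polynomials have degree at most $2d.$ We then say that \eqref{FP} has \emph{data in $\cC.$} As in \cite{YJL}, we always assume that the feasible set $K$ is nonempty, and that $f_{m+1}\geq0$ and $f_{m+2}<0$ on $K.$ A \emph{Slater point} is a point at which $f_1,\ldots,f_m$ are all negative.

\subsection{Exactness of the parameter-free SDP}
For a linear functional $L$ on $\R[x]_{2d},$ put $\hat f_i(L):=\max_{y\in\Omega_i}L(h^i_y).$ The epigraph of $\hat f_i$ is a linear preimage of $\cA(\Omega_i),$ so it is SDP representable by Lemma~\ref{duality}. Hence
\begin{equation}\label{Q}
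\inf_L\big\{\hat f_{m+1}(L)\colon \hat f_{m+2}(L)\leq-1,\ \ \hat f_i(L)\leq0\ (i\leq m),\ \ {\rm M}_d(L)\succeq0\big\}\tag{${\rm Q}$}
\end{equation}
is an SDP. When the $\Omega_i$ are given by strictly feasible matrix inequalities, expressing $\hat f_i$ by SDP duality gives exactly the problem (Q) of \cite{YJL}. The dual problem of \cite{YJL} is
\begin{equation}\label{Qhat}
\sup\Big\{\lambda_{m+2}\colon\sum_{i=1}^{m+2}\lambda_ih^i_{y^i}\sos0,\ \ \lambda\geq0,\ \ \lambda_{m+1}=1,\ \ y^i\in\Omega_i\Big\},\tag{$\widehat{\rm Q}$}
\end{equation}
which is an SDP in the variables $\lambda_i$ and $\lambda_iy^i.$

\begin{theorem}[\textbf{exactness for pointwise SOS-convex data}]\label{thm1}
Suppose that all the polynomials $h^i_y,$ $y\in\Omega_i,$ are pointwise SOS-convex. Then $\inf\eqref{FP}=\inf\eqref{Q}.$ If $L$ solves \eqref{Q} and $L(1)\neq0,$ then $L(x)/L(1)$ solves \eqref{FP}, and such an $L$ exists whenever \eqref{FP} has a solution. If there is a Slater point, then also $\inf\eqref{FP}=\max\eqref{Qhat}.$
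\end{theorem}
\begin{proof}
Let $\overline\gamma:=\inf\eqref{FP}.$ For $x\in K,$ the functional $p\mapsto p(x)/(-f_{m+2}(x))$ is feasible for \eqref{Q}, is positive at $1,$ and has the same objective value as $x.$

Conversely, let $L$ be feasible with $L(1)>0,$ and put $\overline x:=L(x)/L(1).$ Proposition~\ref{jensen}(b) gives $L(1)f_i(\overline x)\leq\hat f_i(L)$ for all $i.$ Hence $\overline x\in K$ and $-L(1)f_{m+2}(\overline x)\geq1,$ so
$$\hat f_{m+1}(L)\geq L(1)f_{m+1}(\overline x)\geq\frac{f_{m+1}(\overline x)}{-f_{m+2}(\overline x)}\geq\overline\gamma.$$
The feasible set of \eqref{Q} is convex, so the functionals with $L(1)>0$ are dense in it. Since $\hat f_{m+1}$ is continuous, all the claims about \eqref{Q} follow.

A feasible point of \eqref{Qhat} yields $f_{m+1}+\lambda_{m+2}f_{m+2}\geq0$ on $K,$ whence $\lambda_{m+2}\leq\overline\gamma.$ Now suppose that there is a Slater point, and put $\lambda_{m+1}:=1$ and $\lambda_{m+2}:=\overline\gamma.$ By Lagrangian duality there are $\lambda_1,\ldots,\lambda_m\geq0$ with $\sum_i\lambda_if_i\geq0$ on $\R^n.$ The minimax theorem \cite{Sion}, applied on the compact convex set $\prod_i\Omega_i,$ provides $y^i\in\Omega_i$ with $\sum_i\lambda_ih^i_{y^i}\geq0$ on $\R^n.$ This polynomial is pointwise SOS-convex, so it is a sum of squares by Proposition~\ref{jensen}(c).
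\end{proof}

\subsection{An obstruction to conic formulations}
For semidefinite cones, the next lemma is a form of Scheiderer's obstruction \cite{Scheiderer}, and its first step follows the factorization approach of \cite{GPT,Fawzi}. We give a direct proof that also handles exponential and power cones.

\begin{lemma}\label{obstruction}
Let $O\subset\R^N$ be a nonempty open semi-algebraic set, and let $\cN$ be a nonempty representable set of polynomials of bounded degree that are non-negative on $O.$ Then some point $z_0\in O$ has the following property. Let $T\colon\R\times\R^n\to\R^N$ be a polynomial map with $T(0,\cdot)\equiv z_0.$ Suppose that $p_\eps\in\cN$ and $c_\eps>0,$ given for small $\eps>0,$ satisfy
$$\lim_{\eps\downarrow0}c_\eps\,p_\eps(T(\eps,t))=\varphi(t)\quad\text{for all }t\in\R^n,$$
where $\varphi$ is a polynomial. Then $\varphi$ is a sum of squares.
\end{lemma}
\begin{proof}
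\emph{Step 1: factorization.} Write $\cN=\pi(\cH\cap\cK)$ as in Lemma~\ref{duality}. For $z\in O,$ evaluation at $z$ is non-negative on $\cN.$ So there are $Y(z)\in\cK^*$ and $y_0(z)\geq0$ such that
$$\pi(X)(z)=\langle Y(z),X\rangle+y_0(z)\quad\text{for all }X\in\cH.$$
Write $y_0(z)$ as a square, and the semidefinite part of $Y(z)$ as $R(z)R(z)^T.$ Write each three-dimensional block of $Y(z)$ as a combination, with square coefficients, of the images of the generators \eqref{expgen} or \eqref{powgen}. By Carath\'eodory's theorem, it is enough to use the two fixed generators and three points on each curve. All these conditions are definable. By Lemma~\ref{choice}, the choices can be made analytically in a neighborhood of some $z_0\in O.$

Consequently, in that neighborhood every $p=\pi(X)\in\cN$ has the form
\begin{equation}\label{factor}
p(z)=\|X_0^{1/2}R(z)\|^2+\sum_kr_k(z)^2\chi_k(\sigma_k(z)).
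\end{equation}
Here $X_0$ is the semidefinite part of $X,$ and $R,r_k,\sigma_k$ are analytic and independent of $p.$ Each function $\chi_k$ depends on $X,$ is non-negative on $\R,$ and lies in
$${\rm span}\{1,\sigma,e^\sigma\}\quad\text{or}\quad{\rm span}\{1,e^{(1-\alpha)\sigma},e^{-\alpha\sigma}\}.$$

\emph{Step 2: comparison with sums of squares.} Let $\chi$ be such a function. Its exponential terms have non-negative coefficients, so $|\chi'''|\leq\chi''.$ If $\chi$ has a minimizer $\tau,$ then
$$\chi(\sigma)=\chi(\tau)+(\sigma-\tau)^2\omega(\sigma),\qquad\omega(\sigma):=\int_0^1(1-s)\chi''(\tau+s(\sigma-\tau))\,ds.$$
Otherwise $\chi=c+\omega,$ where $c\geq0$ and $\omega$ is a positive multiple of one of the exponentials. In both cases $|\omega'|\leq\omega.$ Replacing $\omega(\sigma)$ by its value at a point $\sigma_0$ therefore gives a non-negative polynomial $\tilde\chi$ of degree at most two with
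$$e^{-|\sigma-\sigma_0|}\tilde\chi(\sigma)\leq\chi(\sigma)\leq e^{|\sigma-\sigma_0|}\tilde\chi(\sigma).$$

Let $G(z)$ be the column vector that lists the entries of $R(z)$ and all the $r_k(z)$ and $r_k(z)\sigma_k(z).$ Put $\nu(z):=\sum_k|\sigma_k(z)-\sigma_k(z_0)|.$ By \eqref{factor}, for each $p\in\cN$ there is a square matrix $W_p$ with
$$e^{-\nu(z)}\|W_pG(z)\|^2\leq p(z)\leq e^{\nu(z)}\|W_pG(z)\|^2.$$
Since $\nu(z)\to0$ as $z\to z_0,$ the vectors $q_\eps(t):=\sqrt{c_\eps}\,W_{p_\eps}G(T(\eps,t))$ satisfy
\begin{equation}\label{limit}
\lim_{\eps\downarrow0}\|q_\eps(t)\|^2=\varphi(t)\quad\text{for all }t\in\R^n.
\end{equation}

\emph{Step 3: passage to the limit.} For fixed $t,$ the map $\eps\mapsto G(T(\eps,t))$ is an analytic germ at $0.$ Its Taylor coefficients are polynomials in $t,$ because $T(0,\cdot)$ is constant. Let $k$ be the rank of this family of vectors, indexed by $t\in\R^n,$ over the field of meromorphic germs in $\eps.$ If $k=0,$ then $\varphi=0.$ Otherwise, choose points $t_1,\ldots,t_k$ and $k$ rows so that the corresponding minor $\Delta(\eps)$ is nonzero and has the least possible order of vanishing at $0.$ Let $\Delta_j(\eps,t)$ be the same minor with $t_j$ replaced by $t.$ By Cramer's rule, for each $t$ and all sufficiently small $\eps>0,$
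\begin{equation}\label{cramer}
G(T(\eps,t))=\sum_{j=1}^k\frac{\Delta_j(\eps,t)}{\Delta(\eps)}\,G(T(\eps,t_j)).
\end{equation}
The order of $\Delta_j(\cdot,t)$ is at least that of $\Delta,$ and its Taylor coefficients are polynomials in $t.$ Hence $\Delta_j(\eps,t)/\Delta(\eps)$ converges to a polynomial $P_j(t)$ as $\eps\to0.$

By \eqref{limit}, there is a sequence $\eps\downarrow0$ along which each $q_\eps(t_j)$ converges to a vector $b_j.$ Multiply \eqref{cramer} by $\sqrt{c_\eps}\,W_{p_\eps}$ and let $\eps\to0$ along this sequence. We obtain $\varphi(t)=\|\sum_jP_j(t)b_j\|^2$ for all $t,$ as required.
\end{proof}

We next describe the families to which this lemma will be applied. Let $\varphi\in\R[x]$ have degree $2d$ and homogeneous parts $\varphi^{(k)}.$ For $\theta=(a,\eps)\in\R^n\times\R,$ put
$$\varphi_\theta(x):=\sum_{k=0}^{2d}\eps^{2d-k}\varphi^{(k)}(x-a).$$
This is a form of degree $2d$ in $(x,\theta),$ and it equals $\eps^{2d}\varphi((x-a)/\eps)$ when $\eps\neq0.$ So, by Definition~\ref{admissible},
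\begin{equation}\label{copies}
\varphi\in\cC\quad\Longrightarrow\quad\varphi_\theta\in\cC\ \text{ for all }\theta.
\end{equation}
Given $\eta\in\{0,1\}$ and a bilinear map $B\colon\R^{n+1}\times\R^n\to\R^k,$ we define the following polynomial in $z=(x,u)\in\R^n\times\R^k$:
\begin{equation}\label{gtheta}
g_\theta(x,u):=\varphi_\theta(x)+\eta\|x-a\|^{2d+2}+\|u-B(\theta,x)\|^2.
\end{equation}

\begin{lemma}\label{criterion}
Let $\varphi$ be non-negative but not a sum of squares. Let $\Omega\subset\R^s$ be compact, and let $h_y=h_0+\sum_jy_jh_j$ be a convex polynomial in $z$ for each $y\in\Omega.$ Suppose that, for every $\theta$ with $\|\theta\|\leq1,$ some $h_y$ with $y\in\Omega$ is a positive multiple of $g_\theta$ plus an affine function. For $v=(v_0,\ldots,v_s),$ put
\begin{equation}\label{badK}
\begin{gathered}
\Phi(z,v):=\max_{y\in\Omega}\Big\{h_y(z)-v_0-\sum_{j=1}^sy_jv_j\Big\},\\
K:=\{(z,v)\colon\Phi(z,v)\leq0,\ \|z\|^2+\|v\|^2-R^2\leq0\}.
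\end{gathered}
\end{equation}
If $R$ is large enough, then the compact convex set $K$ has a Slater point and has no conic formulation.
\end{lemma}
\begin{proof}
Let $\mathbf h:=(h_0,\ldots,h_s),$ and let $O$ be the open unit ball in the space of $z.$ For large $R,$ we have $(z,\mathbf h(z))\in K$ for all $z\in O,$ and $(0,\mathbf h(0)+(1,0,\ldots,0))$ is a Slater point.

Suppose that $K$ has a conic formulation. By Lemma~\ref{duality},
$$\cN:=\{A(z,\mathbf h(z))\colon A\in\cA(K)\}$$
is a representable cone of polynomials that are non-negative on $O.$ If $y\in\Omega$ and $\ell\leq h_y$ is affine, then $v_0+\sum_jy_jv_j-\ell(z)\geq h_y(z)-\ell(z)\geq0$ on $K,$ so $h_y-\ell\in\cN.$ Therefore $\cN$ contains every non-negative polynomial that differs from some $g_\theta,$ $\|\theta\|\leq1,$ by an affine function.

Let $z_0=(a,u_0)\in O$ be the point given by Lemma~\ref{obstruction}. For small $\eps>0,$ the vector $\theta_\eps:=(a,\eps)$ has norm at most $1.$ Hence
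$$p_\eps(x,u):=\varphi_{\theta_\eps}(x)+\eta\|x-a\|^{2d+2}+\|u-u_0-B(\theta_\eps,x-a)\|^2$$
belongs to $\cN.$ With $T(\eps,t):=(a+\eps t,\ u_0+\eps B(\theta_\eps,t)),$ we get
$$\eps^{-2d}p_\eps(T(\eps,t))=\varphi(t)+\eta\eps^2\|t\|^{2d+2}\longrightarrow\varphi(t).$$
So $\varphi$ is a sum of squares, a contradiction.
\end{proof}

\subsection{Necessity of pointwise SOS-convexity}
It remains to build a family as in Lemma~\ref{criterion} inside $\cC,$ with an SDP representable index set. Averages of the $\varphi_\theta$ over probability measures in $\theta$ are convex, but the set of moments of such measures is in general not SDP representable. We use its semidefinite relaxation instead. The last term of \eqref{gtheta} then contributes a convex quadratic proportional to the variance of $\theta.$ Together with the term $\|x-a\|^{2d+2},$ it compensates for the error of the relaxation.

\begin{proposition}\label{family}
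Let $\varphi\in\cC$ have degree $2d\geq4,$ and let $\eta=1.$ There are a bilinear map $B,$ a compact set $\Omega$ defined by a strictly feasible linear matrix inequality, and a family $h_y=h_0+\sum_jy_jh_j,$ $y\in\Omega,$ that lies in $\cC$ and contains every $g_\theta$ with $\|\theta\|\leq1.$
\end{proposition}
\begin{proof}
Take $B(\theta,x):=\sqrt M\,x\theta^T\in\R^{n\times(n+1)},$ where $M>0$ is fixed below. Consider the linear functionals $E$ on $\R[\theta]_{2d+2}$ such that $E(1)=1$ and
$$E(q^2)\geq0\ \ (\deg q\leq d+1),\qquad E\big((1-\|\theta\|^2)q^2\big)\geq0\ \ (\deg q\leq d).$$
Let $\Omega$ be the set of their moment vectors $y=(E(\theta^\alpha))_{\alpha\neq0}.$ It is defined by a linear matrix inequality, which is strict at the moments of the uniform distribution on the unit ball. Put $h_y:=E(g_\theta),$ where $E$ acts on the variables $\theta$ only. This polynomial is affine in $y,$ and point evaluations give all the $g_\theta$ with $\|\theta\|\leq1.$

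\emph{Step 1: central moments.} Fix $E,$ and put
$$\overline\theta=(\overline a,\overline\eps):=E(\theta),\qquad\zeta:=\theta-\overline\theta,\qquad V:=E(\|\zeta\|^2)\geq0.$$
Since $V+\|\overline\theta\|^2=E(\|\theta\|^2)\leq1,$ we have $V\leq1$ and $\|\overline\theta\|\leq1.$ The identity
$$4-\|\zeta\|^2=2(1-\|\theta\|^2)+2(1-\|\overline\theta\|^2)+\|\theta+\overline\theta\|^2$$
shows that $E(\zeta_j^2q^2)\leq4E(q^2)$ when $\deg q\leq d.$ By induction, $E(\zeta^{2\beta})\leq4^{|\beta|-1}V$ for $1\leq|\beta|\leq d+1.$ Every $\alpha$ with $2\leq|\alpha|\leq2d+2$ is a sum of two such $\beta.$ The Cauchy--Schwarz inequality therefore gives
\begin{equation}\label{central}
|E(\zeta^\alpha)|\leq2^{|\alpha|-2}V,\qquad2\leq|\alpha|\leq2d+2.
\end{equation}
In particular $\Omega$ is bounded, and hence compact.

\emph{Step 2: expansion of $h_y.$} The function $\psi_\theta(x):=\varphi_\theta(x)+\|x-a\|^{2d+2}$ is a polynomial of degree $2d+2$ in $(x-a,\eps).$ Expand it in $\theta$ around $\overline\theta$ and apply $E.$ The linear terms vanish, and \eqref{central} yields
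$$E(\psi_\theta(x))=\psi_{\overline\theta}(x)+V\rho(x-\overline a).$$
Here $\rho$ is a polynomial of degree at most $2d$ whose coefficients are bounded by a constant depending only on $\varphi.$ (If $V=0,$ take $\rho=0.$) Moreover,
$$E\big(\|u-B(\theta,x)\|^2\big)=\|u-B(\overline\theta,x)\|^2+MV\|x\|^2.$$
Put $Q(x):=\|x\|^{2d+2}+M\|x\|^2+\rho(x).$ Then, up to an affine function,
\begin{equation}\label{decomp}
h_y=\varphi_{\overline\theta}(x)+(1-V)\|x-\overline a\|^{2d+2}+V\,Q(x-\overline a)+\|u-B(\overline\theta,x)\|^2.
\end{equation}

\emph{Step 3: choice of $M.$} The Hessian form of $\|x\|^{2d+2}$ is
$$(2d+2)\|x\|^{2d}\|w\|^2+2d(2d+2)\|x\|^{2d-2}(x^Tw)^2\sos\|x\|^{2d}\|w\|^2.$$
The polynomial $H_\rho$ is a combination, with bounded coefficients, of products $(x^\beta w_i)(x^{\beta'}w_j)$ with $|\beta|,|\beta'|\leq d-1.$ Since $\pm2pq\sos-p^2-q^2,$ there is a constant $C,$ depending only on $\varphi,$ such that
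$$H_Q\sos P(\|x\|^2)\,\|w\|^2,\qquad P(s):=s^d+2M-C(1+s+\cdots+s^{d-1}).$$
Choose $M$ so large that $P\geq0$ on $[0,\infty).$ This choice does not depend on $E.$ Then $P(s)=P_0(s)+sP_1(s)$ with univariate sums of squares $P_0$ and $P_1.$ Hence $P(\|x\|^2)\sos0,$ and $Q$ is SOS-convex.

Thus \eqref{decomp} expresses $h_y$ as $\varphi_{\overline\theta}$ plus an SOS-convex polynomial. By \eqref{copies} and Definition~\ref{admissible}, $h_y\in\cC.$
\end{proof}

For quartics the index set can be a Euclidean ball.

\begin{proposition}\label{ball}
Let $\varphi\in\cC$ have degree $4,$ and let $\eta=0.$ There are a bilinear map $B$ and a family $h_y=h_0+\sum_jy_jh_j$ of polynomials of degree at most $4,$ indexed by the closed unit ball of $\R^{n+2},$ that lies in $\cC$ and contains every $g_\theta$ up to a positive factor and an affine summand.
\end{proposition}
\begin{proof}
We write $\equiv$ for equality up to an affine function of $(x,u).$ As $\varphi_\theta(x)$ is a quartic form in $(x,\theta),$
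$$\varphi_\theta(x)\equiv\varphi^{(4)}(x)+\theta^Tc(x)+b(\theta,x),$$
where $c$ is a vector of cubic forms and $b$ is a quadratic form in the products $\theta_ix_j.$ The sum of the squares of these products is $\|\theta\|^2\|x\|^2.$ So, for large $\kappa>0,$ there is a bilinear map $B$ with
$$b(\theta,x)+\|B(\theta,x)\|^2=\kappa\|\theta\|^2\|x\|^2.$$
With this choice,
$$g_\theta\equiv\varphi^{(4)}(x)+\|u\|^2+\theta^Tc(x)-2u^TB(\theta,x)+\kappa\|\theta\|^2\|x\|^2.$$
For $y=(\tau,y')\in\R\times\R^{n+1}$ with $\|y\|\leq1,$ define
$$h_y:=(1+\tau)\big(\varphi^{(4)}(x)+\|u\|^2\big)+y'^Tc(x)-2u^TB(y',x)+\kappa(1-\tau)\|x\|^2.$$
If $\tau=-1,$ then $h_y=2\kappa\|x\|^2\in\cC.$ If $\tau>-1$ and $\theta:=y'/(1+\tau),$ then
$$h_y\equiv(1+\tau)\,g_\theta+\kappa\,\frac{1-\|y\|^2}{1+\tau}\,\|x\|^2,$$
which lies in $\cC$ by \eqref{copies}. On the unit sphere the last term vanishes, and $y\mapsto\theta$ is the stereographic projection onto $\R^{n+1}.$
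\end{proof}

We can now prove the main result.

\begin{theorem}[\textbf{characterization of exactness}]\label{thm2}
For an admissible class $\cC$ the following statements are equivalent$:$
\begin{itemize}
\item[{\rm(i)}] every member of $\cC$ is pointwise SOS-convex$;$
\item[{\rm(ii)}] $\inf\eqref{FP}=\inf\eqref{Q}$ for every problem \eqref{FP} with data in $\cC;$
\item[{\rm(iii)}] the feasible set of every problem \eqref{FP} with data in $\cC$ is SDP representable$;$
\item[{\rm(iv)}] every such feasible set that is compact and has a Slater point has a conic formulation.
\end{itemize}
If {\rm(i)} fails, then {\rm(iv)} fails for a set defined by one $\cC$-semi-algebraic constraint and one ball constraint.
\end{theorem}
\begin{proof}
Theorem~\ref{thm1} gives (i)$\Rightarrow$(ii).

Assume (ii), and let $K$ be a feasible set. The set
$$K':=\{L(x)\colon L(1)=1,\ {\rm M}_d(L)\succeq0,\ \hat f_i(L)\leq0\ (i\leq m)\}$$
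is SDP representable and contains $K.$ For $\ell\in\cA(K),$ apply (ii) with $f_{m+1}=\ell$ and $f_{m+2}=-1.$ This gives $\ell\geq0$ on $K'.$ Since $K$ is closed and convex, $K'=K,$ which proves (iii). The implication (iii)$\Rightarrow$(iv) is trivial.

Finally, suppose that (i) fails. Then there are $p\in\cC$ and a point $a$ such that $\varphi:=D_ap$ is not a sum of squares. The polynomial $\varphi$ lies in $\cC$ and is non-negative, so its degree is even and at least $4.$ Apply Lemma~\ref{criterion} to the family of Proposition~\ref{family}. The function $\Phi$ in \eqref{badK} is $\cC$-semi-algebraic, so the set $K$ in \eqref{badK} violates (iv).
\end{proof}

\subsection{Two consequences}
Convex polynomials of degree at most three are quadratic, and so SOS-convex. The following corollary shows that convexity alone fails in the first possible degree. It also shows that strong convexity does not restore a bound on the size of the SDP.

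\begin{corollary}[\textbf{ellipsoidal uncertainty}]\label{cor1}
There are a number $R>0$ and polynomials $h_0,\ldots,h_s$ of degree at most $4$ in variables $\xi,$ with $h_0+\sum_jy_jh_j$ convex for all $\|y\|\leq1,$ such that the sets
$$K_\delta:=\big\{\xi\colon h_0(\xi)+\|(h_1(\xi),\ldots,h_s(\xi))\|+\delta\|\xi\|^2\leq0,\ \|\xi\|^2\leq R^2\big\}$$
have the following properties.
\begin{itemize}
\item[{\rm(a)}] $K_0$ has a Slater point and has no conic formulation.
\item[{\rm(b)}] For every $r$ there is $\delta_0>0$ such that no $K_\delta$ with $0<\delta<\delta_0$ is SDP representable of order at most $r.$
\end{itemize}
\end{corollary}
\begin{proof}
Let $\cC$ be the class of all convex polynomials, and let $\varphi$ be the form in Lemma~\ref{nonsos}. Proposition~\ref{ball} and Lemma~\ref{criterion} give (a), with $\xi=(z,v)$ and with $h_j(z)-v_j$ renamed $h_j(\xi).$

Suppose that (b) fails for some $r.$ The sets $K_\delta$ increase as $\delta\downarrow0.$ Since there is a Slater point, $K^\circ:=\bigcup_{\delta>0}K_\delta$ is dense in $K_0.$ Let $\cA_1$ be the set of affine functions that take values in $[0,1]$ on $K_0.$

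Every finite subset of $K^\circ$ lies in some $K_\delta$ that is SDP representable of order at most $r.$ By Lemma~\ref{duality}, any finitely many of the equations
$$A(\xi)=\langle Y_A,X_\xi\rangle,\qquad A\in\cA_1,\ \xi\in K^\circ,$$
can therefore be solved with $Y_A,X_\xi\in S^{r+1}_+.$ By Lemma~\ref{rescale}, the solutions can be taken in a fixed compact set. By Tychonoff's theorem, the whole system then has a solution. The set
$$\{\xi\colon\text{there is }X\in S^{r+1}_+\text{ with }A(\xi)=\langle Y_A,X\rangle\text{ for all }A\in\cA_1\}$$
is SDP representable, contains $K^\circ,$ and is contained in $K_0.$ This contradicts (a).
\end{proof}

A useful feature of SOS-convexity is that it can itself be checked by an SDP. No weaker affinely invariant sufficient condition for convexity defines a representable set.

\begin{theorem}[\textbf{maximality of SOS-convexity}]\label{thm3}
Let $\mathcal D\subset\R[x]_{2d}$ be a representable set of convex polynomials that is invariant under all invertible affine changes of variables. Then every member of $\mathcal D$ is SOS-convex.
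\end{theorem}
\begin{proof}
Let $p\in\mathcal D.$ Apply Lemma~\ref{obstruction} to $\cN:=\{H_q\colon q\in\mathcal D\}$ and $O:=\{(x,w)\colon w\neq0\},$ and let $(a,w_0)$ be the resulting point. Choose an invertible matrix $U$ with first column $w_0,$ and put $\Lambda_\eps:={\rm diag}(\eps,\eps^2,\ldots,\eps^2).$ The polynomial $q_\eps(x):=p(\Lambda_\eps^{-1}U^{-1}(x-a))$ lies in $\mathcal D.$ For $t\in\R^n$ and $t'\in\R^{n-1},$
$$\eps^2H_{q_\eps}\big(a+U\Lambda_\eps t,\ U(1,\eps t')\big)=H_p(t,(1,t')).$$
Hence $H_p(t,(1,t'))$ is a sum of squares. The polynomials being squared have degree at most one in $t'.$ Homogenizing them in $t'$ shows that $H_p$ is a sum of squares.
\end{proof}

\subsection{Illustrative examples}
The first example is an explicit polynomial matrix inequality. It shows that the hypotheses of matrix SOS-concavity and strict matrix concavity in \cite{Nie} cannot be weakened to matrix concavity.

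\begin{example}\label{ex1}
Let $F$ be the convex quartic form in $272$ variables from \cite{Saunderson}, and put
$$\mathbf M(x):=\begin{pmatrix}F(x)&-\frac12\nabla F(x)^T\\[2pt]-\frac12\nabla F(x)&\frac12\nabla^2F(x)\end{pmatrix}.$$
Expanding $F(x-a)$ gives
\begin{equation}\label{matrixid}
\begin{pmatrix}1\\a\end{pmatrix}^{T}\mathbf M(x)\begin{pmatrix}1\\a\end{pmatrix}-\nabla F(a)^Tx+F(a)=F(x-a).
\end{equation}
By scaling and continuity, $w^T\mathbf M(x)w$ is convex in $x$ for every $w.$ That is, $\mathbf M$ is matrix convex.

Let $K$ be the closed convex set of pairs $(x,Z)$ with $Z$ symmetric and $Z\succeq\mathbf M(x).$ Replacing $\mathbf M(x)$ by $Z$ on the left of \eqref{matrixid} gives a member of $\cA(K).$ So the cone of non-negative polynomials
$$\cN:=\{A(x,\mathbf M(x))\colon A\in\cA(K)\}$$
contains $F(x-a)$ for every $a.$ If $K$ had a conic formulation, then $\cN$ would be representable. Lemma~\ref{obstruction}, with $p_\eps=F(x-z_0),$ $c_\eps=\eps^{-4}$ and $T(\eps,t)=z_0+\eps t,$ would then make $F$ a sum of squares. Hence $K$ has no conic formulation. \qed
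\end{example}

The second example shows that Theorem~\ref{thm1} applies to polynomials that are not SOS-convex. Its shape comes from the construction of convex quartics out of biquadratic forms in \cite{AOPT}.

\begin{example}\label{ex2}
Choi \cite{Choi} gave a non-negative biquadratic form $b_0(x,y)$ on $\R^3\times\R^3$ that is not a sum of squares. For small $\mu>0,$ the form $b:=b_0+\mu\|x\|^2\|y\|^2$ is still not a sum of squares. Put
$$p(x,y):=b(x,y)+\kappa\big(\|x\|^4+\|y\|^4\big).$$
Since $H_p((x,0),(0,w))=2b(x,w),$ the form $p$ is not SOS-convex for any $\kappa.$ We claim that it is pointwise SOS-convex for large $\kappa.$

Consider a base point $(\overline x,\overline y)$ and an increment $(u,v).$ By homogeneity, and by closedness for the origin, it suffices to treat $\max\{\|\overline x\|,\|\overline y\|\}=1.$ We assume $\|\overline x\|=1\geq\|\overline y\|;$ the other case is handled in the same way. With $s:=\overline x^Tu,$ Lagrange's identity gives $\|\overline x\|^2\|u\|^2\sos s^2.$ So the first-order Taylor remainder of $\|x\|^4$ satisfies
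$$(2s+\|u\|^2)^2+2\|\overline x\|^2\|u\|^2\sos5\big(s+\tfrac25\|u\|^2\big)^2+\tfrac15\|u\|^4+\|\overline x\|^2\|u\|^2.$$
In the same way, the remainder of $\|y\|^4$ is $\sos\frac15\|v\|^4.$

The remainder of $b$ is $b(\overline x,v)+e(u,v),$ where $b(\overline x,v)\sos\mu\|v\|^2.$ The polynomial $e$ is a combination, with uniformly bounded coefficients, of monomials $u_iu_j$ and $u^\alpha v^\beta$ with $|\alpha|,|\beta|\in\{1,2\}.$ Completing squares gives a constant $C,$ independent of the base point, with
$$e\sos-\mu\big(\|v\|^2+\|v\|^4\big)-C\big(\|u\|^2+\|u\|^4\big).$$
Adding these estimates shows that $D_{(\overline x,\overline y)}p\sos0$ whenever $\kappa\geq5\max\{C,\mu\}.$ This proves the claim.

By Theorem~\ref{thm3}, it follows that the cone of pointwise SOS-convex polynomials in $\R[x]_{2d}$ is not representable when $n\geq6$ and $d\geq2.$ \qed
\end{example}

\section{Conclusions}\label{sect:4}
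The pointwise SOS-convex polynomials form the largest admissible class for which the feasible sets of \eqref{FP} always have conic formulations, and on this class the parameter-free SDP of \cite{YJL} is already exact. The class lies strictly between the SOS-convex and the convex polynomials. If membership in the class must also be SDP representable, then SOS-convexity is forced.

The negative statements concern lifted descriptions as in Definition~\ref{defrep}, in which the constraints of the conic program do not depend on the affine objective. Also, Theorem~\ref{thm2} characterizes classes of data; an individual problem outside the class may still have an exact SDP. Our explicit counterexamples have many variables because they start from the form in Lemma~\ref{nonsos}. Any smaller non-negative convex polynomial that is not a sum of squares, homogeneous or not, could be used in its place in Proposition~\ref{family}.

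\small
\begin{thebibliography}{99}

\bibitem{AOPT} A. A. Ahmadi, A. Olshevsky, P. A. Parrilo and J. N. Tsitsiklis, NP-hardness of deciding convexity of quartic polynomials and related problems, \emph{Math. Program.} 137 (2013), 453--476.

\bibitem{AhmadiParrilo} A. A. Ahmadi and P. A. Parrilo, A complete characterization of the gap between convexity and SOS-convexity, \emph{SIAM J. Optim.} 23 (2013), 811--833.

\bibitem{Blekherman} G. Blekherman, Convex forms that are not sums of squares, arXiv:0910.0656, 2009.

\bibitem{BKT} M. Bodirsky, M. Kummer and A. Thom, Spectrahedral shadows and completely positive maps on real closed fields, arXiv:2206.06312, 2022.

\bibitem{BDP} J. Bri\"et, D. Dadush and S. Pokutta, On the existence of 0/1 polytopes with high semidefinite extension complexity, \emph{Math. Program.} 153 (2015), 179--199.

\bibitem{Chieu} N. H. Chieu, J. W. Feng, W. Gao, G. Li and D. Wu, SOS-convex semialgebraic programs and its applications to robust optimization: a tractable class of nonsmooth convex optimization, \emph{Set-Valued Var. Anal.} 26 (2018), 305--326.

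\bibitem{Choi} M.-D. Choi, Positive semidefinite biquadratic forms, \emph{Linear Algebra Appl.} 12 (1975), 95--100.

\bibitem{Dinkelbach} W. Dinkelbach, On nonlinear fractional programming, \emph{Management Sci.} 13 (1967), 492--498.

\bibitem{Dries} L. van den Dries, \emph{Tame Topology and O-minimal Structures}, Cambridge University Press, 1998.

\bibitem{DriesMiller} L. van den Dries and C. Miller, On the real exponential field with restricted analytic functions, \emph{Israel J. Math.} 85 (1994), 19--56.

\bibitem{Fawzi} H. Fawzi, The set of separable states has no finite semidefinite representation except in dimension $3\times2,$ \emph{Comm. Math. Phys.} 386 (2021), 1319--1335.

\bibitem{GPT} J. Gouveia, P. A. Parrilo and R. R. Thomas, Lifts of convex sets and cone factorizations, \emph{Math. Oper. Res.} 38 (2013), 248--264.

\bibitem{HeltonNie} J. W. Helton and J. Nie, Semidefinite representation of convex sets, \emph{Math. Program.} 122 (2010), 21--64.

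\bibitem{JLV} V. Jeyakumar, G. Li and J. Vicente-P\'erez, Robust SOS-convex polynomial optimization problems: exact SDP relaxations, \emph{Optim. Lett.} 9 (2015), 1--18.

\bibitem{deKlerkLaurent} E. de Klerk and M. Laurent, On the Lasserre hierarchy of semidefinite programming relaxations of convex polynomial optimization problems, \emph{SIAM J. Optim.} 21 (2011), 824--832.

\bibitem{Lasserre} J. B. Lasserre, Convexity in semialgebraic geometry and polynomial optimization, \emph{SIAM J. Optim.} 19 (2009), 1995--2014.

\bibitem{Nie} J. Nie, Polynomial matrix inequality and semidefinite representation, \emph{Math. Oper. Res.} 36 (2011), 398--415.

\bibitem{OpenAI} OpenAI, Hyperbolicity cones without semidefinite lifts, preprint, October 2026, \url{https://github.com/openai/math}.

\bibitem{Saunderson} J. Saunderson, A convex form that is not a sum of squares, \emph{Math. Oper. Res.} 48 (2023), 569--582.

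\bibitem{Scheiderer} C. Scheiderer, Spectrahedral shadows, \emph{SIAM J. Appl. Algebra Geom.} 2 (2018), 26--44.

\bibitem{Sion} M. Sion, On general minimax theorems, \emph{Pacific J. Math.} 8 (1958), 171--176.

\bibitem{SSW} L. Slot, D. Steurer and M. Wiedmer, Hesse's redemption: efficient convex polynomial programming, arXiv:2511.03440, 2025.

\bibitem{YJL} C. Yang, L. Jiao and J. H. Lee, A parameter-free approach for solving SOS-convex semi-algebraic fractional programs, arXiv:2401.16716, 2024.

\bibitem{YJL2} C. Yang, L. Jiao and J. H. Lee, The Charnes--Cooper transformation and fractional programs with convex polynomials, arXiv:2510.16400, 2025.

\end{thebibliography}

\end{document}
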